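\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\mbbh}{\mathbb{H}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\sumj}{\sum_{j=1}^{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\partial}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cip}{\stackrel{p}{\to}}
\newcommand{\cil}{\stackrel{\mathcal{L}}{\to}}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat{\theta}_n}
\newcommand{\tesz}{\hat{\theta}_{0,n}}
\newcommand{\gesz}{\hat{\gam}_{0,n}}
\newcommand{\resz}{\hat{\rho}_{0,n}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

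\title{A short proof of quasi-likelihood asymptotics for the ergodic
square-root diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian quasi-likelihood estimation of the square-root diffusion from
high-frequency data is revisited. Cheng, Hufnagel and Masuda showed that, when
$2\al>5\gam$, two explicit one-step estimators are asymptotically normal and
equivalent to the quasi-maximum likelihood estimator. A short proof of their
theorem is given. One pathwise bound and dominated convergence identify the
limit of the normalized Hessian on the whole parameter space, so that no
tightness criterion, separate consistency proof, or third derivative is needed.
The same proof works under the strict Feller condition $2\al>\gam$, that is,
whenever the information matrix is finite.
\end{abstract}

\begin{keyword}
CIR process \sep Gaussian quasi-likelihood \sep One-step estimator \sep
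Feller condition
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Objective}

Let $X$ be the stationary solution of the Cox--Ingersoll--Ross (CIR) equation
\begin{equation}
  dX_t=(\al-\beta X_t)dt+\sqrt{\gam X_t}\,dw_t,
  \label{cir}
\end{equation}
driven by a standard Wiener process $w$. The parameter
$\theta=(\al,\beta,\gam)\in(0,\infty)^3$ is to be estimated from
$(X_{t_j})_{j=0}^n$, where $t_j=jh$. All that we ask of the sampling design is
\[
  h=h_n\to0,\qquad T_n:=nh\to\infty .
\]

The studies closest to this note are the following.
\begin{itemize}
  \item Overbeck and Ryd\'en \cite{OveRyd97} analyzed closed-form conditional
  least-squares estimators for \textit{fixed} $h$.
  \item Cheng, Hufnagel and Masuda \cite{CHM} treated the
  \textit{high-frequency} design under $2\al>5\gam$. Their main result
  \cite[Theorem 2.3]{CHM} says that one Newton--Raphson or scoring step from a
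  closed-form estimator is asymptotically equivalent to the Gaussian
  quasi-maximum likelihood estimator (GQMLE), and is asymptotically normal.
  \item Ben Alaya, Kebaier and Tran \cite{AlaKebTra20} proved \textit{local
  asymptotic normality} (LAN) for $(\al,\beta)$ with $\gam$ known and
  $2\al/\gam>(11+\sqrt{89})/2$. Ning \cite{Nin26} recently extended it to
  $2\al>\gam$. These results concern the exact likelihood and supply a lower
  bound for estimation.
\end{itemize}
The general theory for ergodic diffusions \cite{Kes97,Sor24} rests on
ellipticity or Lipschitz conditions that \eqref{cir} violates at the origin.
The efficient weighted least-squares estimator of \cite{NinShi26} is for a
known diffusion coefficient $\sigma x^{k}$ with $1/2<k<1$, where all inverse
moments are finite. As far as we know, the original proof of
\cite[Theorem 2.3]{CHM} is still the only one.

Our aim is to give a simpler proof. It rests on two observations.
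First, the exact conditional variance is of order $h(x+h)$ rather than $hx$.
Keeping the shift $h$ lets us bound every error term in the second drift
derivatives by its absolute value, using no inverse moment beyond the first.
Second, the limit of the normalized Hessian, averaged along any segment issuing
from the true value, is positive definite. This gives the two rates of
convergence of the GQMLE at once, without proving consistency beforehand.
As a by-product, $2\al>5\gam$ is relaxed to $2\al>\gam$.

Several ingredients are borrowed. The estimators and the regression argument for
the initial drift estimator come from \cite{OveRyd97,CHM}. Weights with a fixed
shift, such as $1/(x+1)$, are familiar from branching processes
\cite{WeiWin90}. Uniform limits of normalized derivatives are a standard tool for
estimating functions \cite{JacSor18}. Locating an estimator through the sign of
the score or the positivity of the Hessian is classical \cite{AitSil58,FahKau85},
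and so is the final one-step argument \cite[Section 5.7]{vdV98}.

\medskip

Section \ref{sec_pre} collects the probabilistic tools. Section \ref{sec_gql}
begins with the key estimate and applies it in turn to the initial estimator,
the GQMLE, and the one-step estimators, arriving at Theorem \ref{thm}.

\subsection{Preliminaries}
\label{sec_pre}

The parameter space $\Theta$ is a bounded convex open set with
$\overline{\Theta}\subset(0,\infty)^3$, and the true value
$\tz=(\al_0,\beta_0,\gam_0)\in\Theta$ satisfies
\begin{equation}
  2\al_0>\gam_0 .
  \label{feller}
\end{equation}
As in \cite{CHM}, $X_0$ is independent of $w$ and follows the invariant law
$\pi_0$, the gamma distribution with shape $2\al_0/\gam_0$ and rate
$2\beta_0/\gam_0$. Write $\pi_0(f)=\int f\,d\pi_0$. All positive moments of
$\pi_0$ are finite, $\pi_0(x)=\al_0/\beta_0$, and by \eqref{feller}
$\pi_0(x^{-1})=2\beta_0/(2\al_0-\gam_0)$. In particular,
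\[
  F(x):=(1+x)^2/x \quad\text{belongs to } L^1(\pi_0).
\]

We may suppose $h\le1$. Put $\rho=(\al,\beta)$, and let $K$ be the projection of
$\overline{\Theta}$ on the $\rho$-plane, a compact convex set. Vectors are
columns, $a^{\otimes2}=aa^\top$, and $\E^{j-1}$ is the conditional expectation
given $(X_t)_{t\le t_{j-1}}$. For a function $f$ of $x$ we write
$f_{j-1}=f(X_{t_{j-1}})$. The constants implied by $\lesssim$ do not depend on
$n$, $j$, $x>0$, $\rho\in K$, or the sample path. With
$\kappa(y):=(1-e^{-y})/y$ and $\kappa(0):=1$, define
\begin{equation}
\begin{aligned}
  \mu(x,\rho)&:=e^{-\beta h}x+\al h\,\kappa(\beta h),\\
  v(x,\rho)&:=\kappa(\beta h)
  \left\{e^{-\beta h}x+\tfrac12\al h\,\kappa(\beta h)\right\}.
\end{aligned}
  \label{muv}
\end{equation}

We take three standard facts from the literature.
\begin{description}
  \item[{\rm (F1)}] \textit{Transition law} \cite{cir1985}. The process $X$ is
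  Markov, with positive continuous paths. Let $q=\gam_0h\kappa(\beta_0h)/4$.
  Given $X_{t_{j-1}}=x$, the variable $X_{t_j}/q$ is noncentral chi-squared with
  $\nu=4\al_0/\gam_0$ degrees of freedom and noncentrality
  $\lambda=e^{-\beta_0h}x/q$. Its $k$th cumulant is therefore
  $2^{k-1}(k-1)!\,(\nu+k\lambda)$.

  \item[{\rm (F2)}] \textit{Ergodicity} \cite[Corollary 2.1]{GenJeaLar00}. For
  bounded measurable $g$, we have $T^{-1}\int_0^Tg(X_t)dt\cip\pi_0(g)$ as
  $T\to\infty$.

  \item[{\rm (F3)}] \textit{Martingale central limit theorem}
  (\cite[Corollary 3.1]{HalHey80} and the Cram\'er--Wold device). Let
  $\psi_j=\psi_{n,j}$ be square-integrable martingale differences. Suppose that
  $n^{-1}\sumj\E^{j-1}(\psi_j^{\otimes2})\cip\Sigma$, a constant matrix, and
  that $n^{-1}\sumj\E^{j-1}(|\psi_j|^2;\,|\psi_j|>\delta\sqrt n)\cip0$ for all
  $\delta>0$. Then $n^{-1/2}\sumj\psi_j\cil N(0,\Sigma)$.
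\end{description}
By (F1), the conditional mean and variance of $X_{t_j}$ are $\mu_{j-1}(\rho_0)$
and $\gam_0hv_{j-1}(\rho_0)$. Thus
\[
  \xi_j:=\frac{X_{t_j}-\mu_{j-1}(\rho_0)}{\sqrt{\gam_0hv_{j-1}(\rho_0)}}
  \quad\text{satisfies}\quad \E^{j-1}(\xi_j)=0,\quad \E^{j-1}(\xi_j^2)=1 .
\]

\begin{lemma}
  \label{lem_pre}
  \begin{enumerate}
    \item If measurable functions $f_n$ converge pointwise to $f$ and
    $|f_n|\le G\in L^1(\pi_0)$, then
    $n^{-1}\sumj f_n(X_{t_{j-1}})\cip\pi_0(f)$.
    \item For each integer $k\ge1$, the moment $\E(\xi_j^k\mid X_{t_{j-1}}=x)$
    is bounded in $(x,h)$. For fixed $x>0$, it tends to the $k$th moment of
    $N(0,1)$ as $h\to0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  1. By stationarity, replacing $f_n$ by a function $g$ changes the average by
  at most $\pi_0(|f_n-g|)\to\pi_0(|f-g|)$ in mean. Bounded continuous functions
  are dense in $L^1(\pi_0)$, so it is enough to treat $f_n=g$ bounded and
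  continuous. That case follows from (F2), because
  \[
    \E\left|\frac1n\sumj g_{j-1}-\frac1{T_n}\int_0^{T_n}g(X_t)dt\right|
    \le\sup_{t\le h}\E|g(X_t)-g(X_0)|\to0 .
  \]

  2. By (F1), the conditional cumulant of $\xi_j$ of order $k\ge3$ lies between
  $0$ and $C_k(\nu+\lambda)^{1-k/2}$. Here $\nu>0$ is fixed, and
  $\lambda\to\infty$ as $h\to0$ for each $x>0$. Moments are polynomials in the
  cumulants, and the claim follows.
\end{proof}

\section{Gaussian quasi-likelihood}
\label{sec_gql}

The Gaussian quasi-log-likelihood treats $X_{t_j}$ as conditionally
$N(\mu_{j-1}(\rho),\gam hv_{j-1}(\rho))$. It can be written as
\begin{equation}
  \mbbh_n(\theta)=-\frac n2\log(2\pi h\gam)-\frac12L_n(\rho)
  -\frac1{2\gam}Q_n(\rho),
  \label{H}
\end{equation}
where, with $\ell:=\log v$,
\[
  L_n(\rho):=\sumj\ell_{j-1}(\rho),\quad
  Q_n(\rho):=\sumj z_j(\rho)^2,\quad
  z_j(\rho):=\frac{X_{t_j}-\mu_{j-1}(\rho)}{\sqrt{hv_{j-1}(\rho)}} .
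\]
The GQMLE $\tes$ is any measurable maximizer of $\mbbh_n$ over
$\overline{\Theta}$. Let $D_n:=\diag(\sqrt{T_n},\sqrt{T_n},\sqrt n)$. The
normalized score and observed information are
\[
  \D_n(\theta):=D_n^{-1}\p_\theta\mbbh_n(\theta),\qquad
  \mci_n(\theta):=-D_n^{-1}\p_\theta^2\mbbh_n(\theta)D_n^{-1},
\]
and for $2\al>\gam$ the information matrix is the positive definite matrix
\[
  \mci(\theta):=\frac1\gam
  \begin{pmatrix}
    2\beta/(2\al-\gam)&-1&0\\ -1&\al/\beta&0\\ 0&0&1/(2\gam)
  \end{pmatrix}.
\]
With $p(x):=(1,-x)^\top$ and $J:=\pi_0(p^{\otimes2}/x)$, we have
$\mci(\tz)=\diag\big(J/\gam_0,\,1/(2\gam_0^2)\big)$.

A dot stands for $\p_\rho$, and the symbols $o_p^\ast$ and $O_p^\ast$ indicate
uniformity over $\overline{\Theta}$. The next lemma is the only uniform estimate
that we need.

\begin{lemma}
  \label{lem_key}
  We have
  \begin{align}
    \ddot L_n&=o_p^\ast(T_n), & \ddot Q_n&=2T_nJ+o_p^\ast(T_n),
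    \label{key1}\\
    \dot Q_n&=O_p^\ast(T_n), & Q_n(\rho_0)&=n\gam_0+O_p(\sqrt n).
    \label{key2}
  \end{align}
\end{lemma}

\begin{proof}
  The functions in \eqref{muv} are affine in $x$, with coefficients that are
  smooth functions of $h\rho$. Each differentiation in $\rho$ thus produces a
  factor $h$, and
  \begin{equation}
    x+h\lesssim v\lesssim x+h,\qquad
    |\p_\rho^k\mu|+|\p_\rho^kv|\lesssim h^k(1+x)\quad(k=1,2).
    \label{basic}
  \end{equation}
  Moreover, $v\to x$ and $\dot\mu/h\to p$ as $h\to0$, for fixed $x$ and
  uniformly in $\rho$. Put
  \[
    m:=\frac{\dot\mu}{\sqrt{hv}},\qquad
    r:=\frac{h(1+x)}{x+h},\qquad s:=\sqrt{hF(x)} .
  \]
  Then $h\le r\le 1\wedge s^2$, and $r\to0$ for fixed $x$. From \eqref{basic}
  and $h\le r$ we read off
  \begin{equation}
    |\dot\ell|\lesssim r,\qquad |\ddot\ell|\lesssim r^2,\qquad
    |m|\lesssim s,\qquad |\dot m|\lesssim rs .
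    \label{bounds}
  \end{equation}

  Consider a single summand, with $x=X_{t_{j-1}}$ and the subscripts omitted.
  By \eqref{basic},
  \[
    |z|\le\frac{|\xi|\sqrt{\gam_0hv(\rho_0)}+|\mu(\rho)-\mu(\rho_0)|}
    {\sqrt{hv(\rho)}}\lesssim|\xi|+s .
  \]
  As $r\le\sqrt r\,(1\wedge s)$, this gives
  $|z|r\lesssim\sqrt r\,s(1+|\xi|)$. Next, $\dot z=-m-z\dot\ell/2$, so that
  \begin{equation}
    \p_\rho(z^2)=-2zm-z^2\dot\ell .
    \label{dz}
  \end{equation}
  Differentiating once more and using \eqref{bounds}, we get
  \[
    |\ddot\ell|+|\p_\rho^2(z^2)-2m^{\otimes2}|
    \lesssim r^2+|z|rs+z^2r^2\lesssim\sqrt r\,s^2(1+\xi^2).
  \]
  Therefore
  \begin{equation}
    \sup_{\rho\in K}\Big(|\ddot\ell|
    +\big|\p_\rho^2(z^2)-2h\,p^{\otimes2}/x\big|\Big)
    \lesssim h\,\ep_h(x)(1+\xi^2),
    \label{pathwise}
  \end{equation}
  where $\ep_h:=\sqrt r\,F+\sup_{\rho\in K}|m^{\otimes2}/h-p^{\otimes2}/x|$.
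  Since $\ep_h\lesssim F$ and $\ep_h\to0$ pointwise, dominated convergence gives
  $\pi_0(\ep_h)\to0$. The sum over $j$ of the right-hand sides of
  \eqref{pathwise} thus has expectation $2T_n\pi_0(\ep_h)=o(T_n)$. Applying
  Lemma \ref{lem_pre}(1) to $p^{\otimes2}/x$, we obtain \eqref{key1}.

  At $\rho=\rho_0$ we have $z_j=\sqrt{\gam_0}\,\xi_j$, so by \eqref{dz}
  \[
    \dot Q_n(\rho_0)=-2\sqrt{\gam_0}\sumj m_{j-1}\xi_j
    -\gam_0\sumj\dot\ell_{j-1}\xi_j^2 .
  \]
  The first sum has orthogonal terms. By \eqref{bounds} and $r\le s^2$, its
  second moment and the first absolute moment of the second sum are both
  $\lesssim n\pi_0(s^2)=T_n\pi_0(F)$. Hence $\dot Q_n(\rho_0)=O_p(T_n)$, and
  \eqref{key1} extends this bound to all of $K$. Finally,
  $Q_n(\rho_0)-n\gam_0=\gam_0\sumj(\xi_j^2-1)$ has orthogonal terms, whose
  second moments are bounded by Lemma \ref{lem_pre}(2).
\end{proof}

\subsection{Closed-form initial estimator}

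In terms of $\tau=\kappa(\beta h)\rho$, the conditional mean is linear:
$\mu(x,\rho)=x+h\,p(x)^\top\tau$. The inverse change of variables is
$\rho=\Phi_h(\tau)$, where
\[
  \Phi_h(a,b):=\frac{-\log(1-hb)}{hb}\,(a,b).
\]
The initial estimator $\tesz=(\resz,\gesz)$ of \cite[(2.5)--(2.7)]{CHM} consists
of the conditional least-squares estimator of $\rho$ and the maximizer of
$\mbbh_n(\resz,\cdot)$ over $(0,\infty)$. In our notation,
\begin{gather*}
  \resz=\Phi_h(\hat\tau_n),\qquad \gesz=\frac1nQ_n(\resz),\\
  \hat\tau_n:=\Big(h\sumj p_{j-1}^{\otimes2}\Big)^{-1}
  \sumj p_{j-1}(X_{t_j}-X_{t_{j-1}}).
\end{gather*}
These formulas, and those of Section \ref{sec_onestep}, will be seen to make
sense with probability tending to one. Elsewhere the estimators may be defined
arbitrarily.

\begin{lemma}
  \label{lem_init}
  The sequence $D_n(\tesz-\tz)$ is bounded in probability.
\end{lemma}

\begin{proof}
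  Let $\tau_n:=\kappa(\beta_0h)\rho_0$, so that $\Phi_h(\tau_n)=\rho_0$. Then
  \[
    \sqrt{T_n}(\hat\tau_n-\tau_n)
    =\Big(\frac1n\sumj p_{j-1}^{\otimes2}\Big)^{-1}
    \frac1{\sqrt n}\sumj p_{j-1}\sqrt{\gam_0v_{j-1}(\rho_0)}\,\xi_j=O_p(1).
  \]
  Indeed, the matrix in parentheses tends to the positive definite matrix
  $\pi_0(p^{\otimes2})$, and the last sum has orthogonal terms with bounded
  second moments. Since $\Phi_h$ tends to the identity in $C^1$ on bounded sets,
  it follows that $\resz-\rho_0=O_p(T_n^{-1/2})$. In particular, $\resz\in K$
  with probability tending to one, and \eqref{key2} gives
  \[
    n(\gesz-\gam_0)=\{Q_n(\resz)-Q_n(\rho_0)\}+\{Q_n(\rho_0)-n\gam_0\}
    =O_p(\sqrt{T_n})+O_p(\sqrt n).
  \]
  This is $O_p(\sqrt n)$ because $T_n\le n$.
\end{proof}

\subsection{Asymptotics for the GQMLE}

\begin{lemma}
  \label{lem_gqmle}
  We have
  \begin{gather}
    \D_n(\tz)\cil N_3\big(0,\mci(\tz)\big),
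    \label{clt}\\
    D_n(\tes-\tz)=\mci(\tz)^{-1}\D_n(\tz)+o_p(1).
    \label{lin}
  \end{gather}
\end{lemma}

\begin{proof}[Proof of \eqref{clt}]
  By \eqref{H} and \eqref{dz}, we have $\D_n(\tz)=n^{-1/2}\sumj\psi_j$ with the
  martingale differences
  \[
    \psi_j:=A_{j-1}\begin{pmatrix}\xi_j\\ \xi_j^2-1\end{pmatrix},\qquad
    A(x):=\begin{pmatrix}
      m(x,\rho_0)/\sqrt{\gam_0h}&\dot\ell(x,\rho_0)/(2\sqrt h)\\
      0&1/(2\gam_0)
    \end{pmatrix}\in\mathbb{R}^{3\times2}.
  \]
  By \eqref{bounds}, $|m|^2/h\lesssim F$ and $|\dot\ell|^2/h\lesssim rF$, so
  $|A|^2\lesssim F$. For fixed $x$, we have $m/\sqrt h\to p/\sqrt x$ and
  $\dot\ell/\sqrt h\to0$. By Lemma \ref{lem_pre}(2), the covariance matrix of
  $(\xi_j,\xi_j^2-1)$ given $X_{t_{j-1}}=x$ is bounded and tends to
  $\diag(1,2)$. Consequently
  \[
    \E(\psi_j^{\otimes2}\mid X_{t_{j-1}}=x)\to
    \diag\Big(\frac{p(x)^{\otimes2}}{\gam_0x},\,\frac1{2\gam_0^2}\Big),
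  \]
  and the left-hand side is $\lesssim F(x)$ in norm. The same lemma gives
  $\E(|\psi_j|^4\mid X_{t_{j-1}}=x)\lesssim F(x)^2$, whence for $\delta>0$
  \[
    \E\big(|\psi_j|^2;\,|\psi_j|>\delta\sqrt n\mid X_{t_{j-1}}=x\big)
    \lesssim F(x)\wedge\frac{F(x)^2}{\delta^2n}\to0 .
  \]
  Lemma \ref{lem_pre}(1) turns the last two displays into the two conditions of
  (F3), with $\Sigma=\mci(\tz)$.
\end{proof}

\begin{proof}[Proof of \eqref{lin}]
  By \eqref{key2}, $\dot Q_n/\sqrt{nT_n}=O_p^\ast(\sqrt h)$ and
  $Q_n/n=\gam_0+o_p^\ast(1)$. Differentiating \eqref{H} twice and using
  \eqref{key1}, we find
  \begin{equation}
  \begin{aligned}
    \mci_n(\theta)&=
    \begin{pmatrix}
      \dfrac{\ddot L_n+\ddot Q_n/\gam}{2T_n}
      &-\dfrac{\dot Q_n}{2\gam^2\sqrt{nT_n}}\\[3mm]
      \mathrm{sym.}&\dfrac{Q_n}{n\gam^3}-\dfrac1{2\gam^2}
    \end{pmatrix}\\
    &=\diag\Big(\frac J\gam,\ \frac{\gam_0}{\gam^3}-\frac1{2\gam^2}\Big)
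    +o_p^\ast(1).
  \end{aligned}
    \label{hess}
  \end{equation}
  We integrate this along the segment from $\tz$ to
  $\theta\in\overline{\Theta}$. For $\gam_t:=\gam_0+t(\gam-\gam_0)$,
  \[
    \frac{\gam_0}{\gam_t^3}-\frac1{2\gam_t^2}
    =\frac{d}{dt}\,\frac{t}{2\gam_t^2},
  \]
  so the score has the following expansion on the whole of $\overline{\Theta}$:
  \begin{equation}
  \begin{gathered}
    \D_n(\theta)=\D_n(\tz)-\{\mck(\gam)+o_p^\ast(1)\}D_n(\theta-\tz),\\
    \mck(\gam):=\diag\Big(J\int_0^1\frac{dt}{\gam_t},\ \frac1{2\gam^2}\Big).
  \end{gathered}
    \label{global}
  \end{equation}
  The matrix $\mck(\gam)$ is continuous and positive definite, and
  $\mck(\gam_0)=\mci(\tz)$. Choose $c>0$ such that its eigenvalues are at least
  $2c$ on $\overline{\Theta}$.

  Let $\hat u_n:=D_n(\tes-\tz)$. The function
  $t\mapsto\mbbh_n(\tz+t(\tes-\tz))$ on $[0,1]$ is maximal at $t=1$. Its
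  derivative there, which is $\hat u_n^\top\D_n(\tes)$, is thus nonnegative.
  With probability tending to one, \eqref{global} now yields
  \[
    0\le\hat u_n^\top\D_n(\tes)\le|\hat u_n|\,|\D_n(\tz)|-c|\hat u_n|^2 .
  \]
  Hence $\hat u_n=O_p(1)$ by \eqref{clt}, and in particular $\tes\cip\tz$. So
  $\tes$ is an interior point and $\D_n(\tes)=0$ with probability tending to
  one. Taking $\theta=\tes$ in \eqref{global} gives \eqref{lin}.
\end{proof}

\subsection{One-step estimators}
\label{sec_onestep}

The Newton--Raphson and scoring estimators of \cite{CHM} are
\begin{align*}
  \hat\theta_n^{(1,1)}&:=\tesz-\big(\p_\theta^2\mbbh_n(\tesz)\big)^{-1}
  \p_\theta\mbbh_n(\tesz),\\
  \hat\theta_n^{(1,2)}&:=\tesz+D_n^{-1}\mci(\tesz)^{-1}D_n^{-1}
  \p_\theta\mbbh_n(\tesz).
\end{align*}
Put $\hat u_{0,n}:=D_n(\tesz-\tz)$, $M_{1,n}:=\mci_n(\tesz)$, and
$M_{2,n}:=\mci(\tesz)$. By Lemma \ref{lem_init}, $\hat u_{0,n}=O_p(1)$, so
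$\tesz\cip\tz\in\Theta$. Both $M_{1,n}$ and $M_{2,n}$ then tend in probability
to $\mci(\tz)$, the first by \eqref{hess} and the second by continuity. For
$i=1,2$, the expansion \eqref{global} at $\theta=\tesz$ gives
\begin{align*}
  D_n(\hat\theta_n^{(1,i)}-\tz)
  &=\hat u_{0,n}+M_{i,n}^{-1}\D_n(\tesz)\\
  &=\hat u_{0,n}+M_{i,n}^{-1}\{\D_n(\tz)-\mci(\tz)\hat u_{0,n}+o_p(1)\}\\
  &=\mci(\tz)^{-1}\D_n(\tz)+o_p(1).
\end{align*}
Together with Lemma \ref{lem_gqmle}, Slutsky's lemma, and the continuity of
$\mci(\cdot)^{1/2}$ at $\tz$, this proves the main result.

\begin{theorem}
  \label{thm}
  In the setting of Section \ref{sec_pre}, with $2\al_0>\gam_0$, let $h\to0$ and
  $nh\to\infty$. Then, for $i=1,2$,
  \begin{gather*}
    D_n(\hat\theta_n^{(1,i)}-\tes)\cip0,\qquad
    D_n(\hat\theta_n^{(1,i)}-\tz)\cil N_3\big(0,\mci(\tz)^{-1}\big),\\
    \mci(\hat\theta_n^{(1,i)})^{1/2}D_n(\hat\theta_n^{(1,i)}-\tz)
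    \cil N_3(0,I_3),
  \end{gather*}
  where $I_3$ is the identity matrix. The two weak limits also hold with $\tes$
  in place of $\hat\theta_n^{(1,i)}$.
\end{theorem}

Two comments relate the theorem and its proof to earlier work.

\begin{remark}
  \begin{enumerate}
    \item Theorem 2.3 of \cite{CHM} is the special case in which $2\al>5\gam$
    throughout $\overline{\Theta}$. The statement cannot be carried beyond
    \eqref{feller}, since $\pi_0(x^{-1})=\infty$ when $2\al_0\le\gam_0$. On the
    whole range \eqref{feller}, the drift block of $\mci(\tz)$ equals the
    information matrix in the LAN theorem \cite[Theorem 1.1]{Nin26}, which is
    stated for known $\gam$ and a fixed initial value.

    \item The proof in \cite{CHM} controls parameter-dependent martingales by
    Burkholder's inequality and Kolmogorov's tightness criterion, which calls
    for inverse moments of high order. It then obtains consistency from two
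    applications of the argmax theorem, and bounds the third derivatives of
    $\mbbh_n$. Here martingales occur only at $\tz$. The pathwise bound
    \eqref{pathwise} replaces both the tightness arguments and the third
    derivatives, and the inequality $\hat u_n^\top\D_n(\tes)\ge0$ replaces the
    two consistency proofs. The gain in integrability comes from $r\le1$:
    differentiating the weight $1/v$ costs the bounded factor $r$ instead of a
    further power of $1/x$.
  \end{enumerate}
\end{remark}

\end{document}
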